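# Selecting the Best Optimizing System with Common Random Numbers: A Nearly Tight Tradeoff between Scenarios and Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *selecting the best optimizing system* (SBOS) when each sample is a scenario on which a black-box simulator can be run at several decisions. Each of $K$ systems has a $d$-dimensional convex decision set and outputs in $[0,1]$. Expected performance is concave in the decision, while sample paths are arbitrary. Given $T$ scenarios and $mT$ evaluations, we determine the optimal worst-case exponential rate of the probability of false selection, for every $m$ and up to logarithmic factors. On instances whose gap complexity $\sum_i\Delta_i^{-2}$ is at most a known number $a\ge 1024Kd^6$, the rate is within a factor $O(\log^2(da))$ of $1/(a\rho)$, where
$$\rho=1+\frac{d^2}{m}+\frac{d}{\log(em)}.$$
Up to these logarithms, $d$ evaluations per scenario reduce the price $\rho$ of the inner optimization from $d^2$ to $d$, and no polynomial number reduces it further. A dimension-free rate requires $e^{\Omega(d)}$ evaluations per scenario. The same tradeoff governs the optimization of a single system at high accuracy and high confidence. Our bounds count scenarios and evaluations; the algorithm does not run in polynomial time.

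## 1 Introduction

Competing systems often have to be compared after each has been tuned. Si, Tang and Zheng (2022) formulated this task as selecting the best optimizing system. They proved exponential bounds on the probability of false selection (PFS) under two ways of counting the budget.

In their simulation model, a sample is one evaluation of a concave sample path and its gradient. In their data-driven model, a sample is one observation of the random input, and an oracle solves the sample average problem at no cost. The exponential rate in the second model does not depend on the size of the inner problem.

Many applications fit neither model.

- *Queueing simulation.* Once the random numbers are fixed, the number of customers who accept a price is a step function of that price. Expected profit may be concave, but the sample paths are not, and their derivatives need not estimate the derivative of the mean.
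- *Trace-driven simulation.* A recorded day of demand is expensive to obtain. It can be replayed under many operating decisions, but each replay costs a simulator run.

In both cases the analyst can use common random numbers, that is, evaluate several decisions on the same scenario. With one evaluation per scenario, this is noisy zeroth-order optimization. With unlimited evaluations, it is the data-driven model. We ask what happens between these extremes, and how many evaluations are hidden in the sample average oracle.

The difficulty is that errors on one scenario may be correlated across decisions in any way. Averaging over decisions need not reduce them, and they can imitate the curvature on which an optimizer relies.

### 1.1 Main Contributions

Throughout, outputs lie in $[0,1]$, expected performance is concave, and nothing is assumed about the shape of the sample paths.

First, we give an algorithm that uses at most $m$ evaluations per scenario and a known bound $a$ on the gap complexity. Its PFS decays at rate at least $c/(a\rho\log^2(eda))$ (Theorem 1). The key ingredient is a random design built from a self-similar sum of candidate decisions. Symmetry among the summands controls the error due to the scenario, and an entropy inequality controls the error due to making only $m$ evaluations.

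Second, we show that when $a\ge1024Kd^6$, no algorithm has a worst-case rate above $C/(a\rho)$ (Theorem 2). This bound loses no logarithms. It holds for every budget and every choice of convex decision sets, even if evaluations are fully adaptive and old scenarios may be revisited.

Third, we deduce that finding an $\varepsilon$-optimal decision for one system with probability $1-\delta$ takes $\rho\,\varepsilon^{-2}\log(1/\delta)$ scenarios, up to a factor $O(\log^2(d/\varepsilon))$. This holds when $\varepsilon\le1/(200d^3)$ and $\delta\le\min\{10^{-4},(\varepsilon/(ed))^d\}$ (Corollary 1).

### 1.2 Connections to Related Literature

Wang, Kim and Zhou (2025) study fixed-confidence versions of SBOS, and Dorn et al. (2025) allocate effort among inner optimizers with given convergence rates. Common random numbers are a classical tool (Glasserman and Yao 1992). Their benefits for optimization have mainly been established under convexity, Lipschitz or smoothness conditions on the sample paths (Agarwal, Dekel and Xiao 2010; Duchi et al. 2015). For recent trust-region results, see Dzahini, Shashaani and Cartis (2026).

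The case $m=1$ belongs to bandit convex optimization (Lattimore 2024). Regret of order $d^{3/2}\sqrt T$ is attainable there up to logarithms (Fokkema et al. 2024; Bakhtiari et al. 2026), and Rajaraman and Han (2026) give lower bounds. We do not improve these results at constant confidence. Our subject is the dependence on $m$.

For large $m$, one can treat the sample average as an approximately concave function. Polynomially many evaluations suffice when its error is of order $\varepsilon/d$ (Belloni et al. 2015; Risteski and Li 2016; Feldman, Guzmán and Vempala 2017). With Hoeffding's inequality, this gives a rate of order $\varepsilon^2/d^2$, the best we know of in our model with polynomially many evaluations. For small $\varepsilon$, that error tolerance is essentially optimal against adversarial errors (Risteski and Li 2016; see also Singer and Vondrák 2015). We show that random errors permit a rate larger by a factor $d$, up to logarithms, and no more.

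Several of our tools have earlier sources.

- Self-similar random sums were introduced into bandit optimization by Bubeck, Eldan and Lee (2021).
- Our entropy bound is in the spirit of Garsia (1963), and our rescaling of outliers is analogous to that of Forster (2002).
- The variance inequality for symmetric functions is standard; see Dembo, Kagan and Shepp (2001).
- The weight update is a variant of that of Cesa-Bianchi, Mansour and Stoltz (2007). The outer layer is successive elimination (Even-Dar, Mannor and Mansour 2006).
- The lower bound uses a standard change of measure, as in Carpentier and Locatelli (2016). Its instances combine the hidden caps of Singer and Vondrák (2015), convex envelopes similar to those of Bakhtiari, Lattimore and Szepesvári (2025), and the random Fourier features of Rahimi and Recht (2007).

**Notations.** We write $|\cdot|$ for Euclidean norm or cardinality, $\mathbb B$ for the unit ball, $x_+=\max\{x,0\}$, and $\mathrm{KL}$ for Kullback–Leibler divergence. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We set $n=d+1$.

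## 2 Setting

System $i\in\{1,\dots,K\}$ has a known decision set $\mathcal X_i\subset\mathbb R^d$, an unknown scenario distribution, and an unknown jointly measurable output function $F_i(x,\xi)$. Put
$$f_i(x)=\mathbb E F_i(x,\xi),\qquad v_i=\sup_{x\in\mathcal X_i}f_i(x).$$

**Assumption 1.** Each $\mathcal X_i$ is compact and convex with nonempty interior, each $F_i$ takes values in $[0,1]$, and each $f_i$ is concave.

An algorithm can *open* a new independent scenario of any system. It can also *evaluate* $F_i(x,\xi)$ at any $x\in\mathcal X_i$ and any opened scenario $\xi$ of that system. It sees only the evaluations, and it may be adaptive and randomized. For positive integers $T$ and $m$, a **$(T,m)$-algorithm** opens at most $T$ scenarios and makes at most $mT$ evaluations in total.

Let $K\ge2$. When the best system $i^*$ is unique, put
$$\Delta_i=v_{i^*}-v_i,\qquad H=\sum_{i\ne i^*}\Delta_i^{-2}.$$
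Note that $H\ge K-1$. For fixed decision sets and $a\ge K-1$, let $\mathrm{PFS}^*(T,m,a)$ be the minimax PFS of $(T,m)$-algorithms over instances that satisfy Assumption 1 and $H\le a$.

Our results involve
$$\rho=\rho(d,m)=1+\frac{d^2}{m}+\frac d{\log(em)},\qquad \vartheta(L)=L\min\Big\{L,\;1+\frac{dL}{\sqrt m}\Big\}.$$
Here $L$ will be a logarithm. Always $\vartheta(L)\le L^2$, and $\vartheta(L)\le2L$ when $m\ge(dL)^2$.

## 3 Algorithm and Analysis

### 3.1 Algorithm for SBOS with Common Random Numbers

We first test whether the optimal value of one system exceeds a threshold. We drop the index $i$ and work with the convex loss $\bar h=1-f$.

It is convenient to add decisions rather than average them. Let
$$\mathcal C=\{(t,tx):t\ge0,\ x\in\mathcal X\}\subset\mathbb R^n.$$
We call the first coordinate $t$ the *mass* of a point. A function $h$ on $\mathcal X$ lifts to $\mathcal C$ by $h^\uparrow(t,tx)=t\,h(x)$ and $h^\uparrow(0)=0$. One value of $h^\uparrow$ costs at most one evaluation of $h$. The lift is positively homogeneous, and it is subadditive when $h$ is convex.

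Fix a finite set $\mathcal U\subset\mathcal X$, a strictly positive probability vector $q$ on $\mathcal U$, and positive integers $b$ and $r$. Put $k=2rb$. Given sizes $s\in[0,1]^{\mathcal U}$, let $e_u=s_u(1,u)\in\mathcal C$. An *atom* is a random vector $A=e_U$ with $U\sim q$. A *block* is
$$Y=\sum_{j\ge0}2^{-j}B_j,$$
where the $B_j$ are independent and each is a sum of $b$ independent atoms. All atoms and blocks below are independent unless stated otherwise.

The first lemma chooses sizes for which a block conceals the identity of an added atom.

**Lemma 1.** There are sizes $s$ such that $q\{u:s_u=1\}\ge1/2$ and, whenever $s_u>0$,
$$\mathrm{KL}\big(\mathrm{law}(Y+e_u)\,\big\|\,\mathrm{law}(Y+A)\big)\le 2n/b .$$

Fix such sizes and define
$$W=Y_1+\dots+Y_{2r},\qquad S_\tau=2(A_1+\dots+A_\tau),\qquad Z=W+S_\tau,$$
where in $Z$ the index $\tau$ is uniform on $\{0,\dots,k-1\}$. Then $W$ has mass at most $2k$, and $Z$ has mass at most $4k-2$. The design is self-similar:
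$$W+S_k\overset{\mathrm d}=2W. \tag{1}$$
For a function $h$ on $\mathcal X$, define its *surrogate* on $\mathcal U$ by
$$\tilde h(u)=\mathbb E\big[h^\uparrow(Z+2e_u)-h^\uparrow(Z)\big].$$
Also put
$$\sigma=2\sum_uq_us_u\in[1,2],\qquad \bar x=\frac2\sigma\sum_uq_us_u\,u\in\mathcal X .$$

**Lemma 2.** Let $h:\mathcal X\to[0,1]$ be measurable.

1. We have $\sum_uq_u\tilde h(u)^2\le20k$.
2. If $h$ is convex, then $\tilde h(u)\le2s_uh(u)$ for all $u$, and $\sum_uq_u\tilde h(u)\ge\sigma h(\bar x)$.

Part 1 needs no regularity, so it applies to every sample path. The trivial bound would be of order $k^2$. Part 2 is applied only to the expected loss.

The next lemma lets one set of evaluations serve all candidates $u$. Let $Q$ be the law of $Z+A'+A''$, where $A'$ and $A''$ are atoms. Put $\Lambda=e^{2+4n/b}$.

**Lemma 3.** For each $u$ with $s_u>0$ there is a function $w_u\ge0$ such that $w_uQ\le\mathrm{law}(Z+2e_u)$ as measures, and
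$$\int w_u\,dQ\ge1-2^{1-r},\qquad\int w_u^2\,dQ\le144\Lambda^2 .$$

Together, these lemmas give an estimator whose second moment is of order $k+k^2\Lambda^2/m$. The first term comes from the scenario and favors few atoms. The second comes from importance sampling and grows exponentially as $b$ falls below $d$.

For a tolerance $\varepsilon$, we balance the two terms by taking
$$b=\begin{cases}n,&m<d^2,\\ \lceil16n/\log(em)\rceil,&m\ge d^2,\end{cases}\qquad r=\min\{j\ge1:2^j\ge32jb/\varepsilon\},\qquad V=5000\Big(k+\frac{k^2\Lambda^2}m\Big). \tag{2}$$
We take $\mathcal U$ to be a set, depending only on $\mathcal X$ and $\varepsilon$, with
$$|\mathcal U|\le(3d/\varepsilon)^d,\qquad \max_{u\in\mathcal U}f(u)\ge v-\varepsilon \tag{3}$$
for every concave $f:\mathcal X\to[0,1]$. It is constructed in Appendix A.1.

> **Algorithm 1: Threshold test**
>
> **Input:** threshold $y\in[0,1]$, tolerance $\varepsilon\in(0,1/4]$, and $\delta\in(0,1/2]$.
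>
> 1. Set $z=1-y$, $\eta=\varepsilon/(8V)$, $N=\lceil32V\varepsilon^{-2}\log(|\mathcal U|/\delta^2)\rceil$, and $p_0(u)=1$ for all $u$.
> 2. For $j=1,\dots,N$:
>    - Set $q\propto p_{j-1}$. Take $s$ and $w_u$ from Lemmas 1 and 3. Record $\sigma_j=\sigma$ and $\bar x_j=\bar x$.
>    - Open a scenario $\xi$ and write $h=1-F(\cdot,\xi)$.
>    - Draw $m$ independent points, choosing between two types by a fair coin. A point $\zeta$ of the first type is drawn from $Q$ and contributes $2w_u(\zeta)h^\uparrow(\zeta)$ to candidate $u$. A point of the second type is drawn from $\mathrm{law}(Z)$ and contributes $-2h^\uparrow(\zeta)$.
>    - If $s_u>0$, let $G_j(u)$ be the average contribution minus $2s_uz$. Otherwise let $G_j(u)=0$.
>    - Set $p_j(u)=p_{j-1}(u)/(1+\eta G_j(u))$.
> 3. **Output:** *reject* if $\sum_up_N(u)\le\delta$. Otherwise *accept* and return $\hat x=\sum_j\sigma_j\bar x_j\big/\sum_j\sigma_j$.

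### 3.2 Algorithm Performance Guarantee: Theory and Analysis

Write $L_\varepsilon=\log(ed/\varepsilon)$.

**Proposition 1.** Under Assumption 1, Algorithm 1 makes at most $m$ evaluations on each of at most
$$C\rho\,\vartheta(L_\varepsilon)\,\frac{dL_\varepsilon+\log(1/\delta)}{\varepsilon^2} \tag{4}$$
scenarios. Moreover:

1. If $v\ge y+\varepsilon$, it rejects with probability at most $\delta$.
2. On every instance, the probability that it accepts with $f(\hat x)\le y-\varepsilon$ is at most $\delta$.

A search over thresholds turns the test into an estimator.

**Proposition 2.** Under Assumption 1, for $\varepsilon,\delta\in(0,1/2]$ there is an algorithm that returns $(\hat v,\hat x)$ with
$$\mathbb P\big(\hat v\le f(\hat x)\le v\le\hat v+\varepsilon\big)\ge1-\delta .$$
It makes at most $m$ evaluations per scenario, and its number of scenarios is bounded by (4).

> **Algorithm 2: Elimination with common random numbers**
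>
> **Input:** $T$, $m$ and $a$.
>
> 1. Set $L=\log(eda)$ and $\delta=\exp\{dL-T/(C_1a\rho\,\vartheta(L))\}$, where $C_1$ is a large absolute constant. Let $J$ be the least integer with $2^{1-J}<a^{-1/2}$.
> 2. For $\ell=1,\dots,J$, apply Proposition 2 with parameters $(2^{-\ell},\delta)$ to each remaining system. Then remove every $i$ with $\hat v_i+2^{-\ell}<\max_j\hat v_j$.
> 3. **Output:** any remaining system. Go to this step at once if $\delta>1/2$ or if the budget would be exceeded.

**Theorem 1.** Suppose Assumption 1 holds and $H\le a$. Let $L=\log(eda)$. Algorithm 2 is a $(T,m)$-algorithm, and
$$\mathrm{PFS}\le\exp\Big(CdL-\frac{cT}{a\,\rho(d,m)\,\vartheta(L)}\Big).$$

The proofs for this section are in Appendix A.1.

**Remark.** In the fixed-confidence problem, no bound on $H$ is needed. Use failure probability $\delta/(2K\ell^2)$ in round $\ell$, and continue until one system remains. With probability at least $1-\delta$, this selects $i^*$ after at most $CH\rho\,\vartheta(L)(dL+\log(1/\delta))$ scenarios, where $L=\log(edH)$.

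## 4 A Lower Bound for All Algorithms

**Theorem 2.** Fix any $K\ge2$ compact convex decision sets with nonempty interior in $\mathbb R^d$. If $a\ge1024Kd^6$, then for all $T$ and $m$,
$$\mathrm{PFS}^*(T,m,a)\ge\frac1{16}\exp\Big(-\frac{CT}{a\,\rho(d,m)}\Big).$$

The proof is in Appendix A.2. Each term of $\rho$ has its own family of hard instances.

The family for $d/\log(em)$ explains why additional evaluations help so little. The best system has a narrow ridge in an unknown direction, leading to a distant optimum. Almost every evaluation misses the ridge. Away from it, concavity forces the system to differ from its competitors only by a small smooth tilt. Each scenario adds a random plane wave that masks this tilt, however often the scenario is evaluated.

## 5 Implications

### 5.1 The tradeoff for selection

For $a\ge1024Kd^6$, Theorems 1 and 2 show that every limit point of $-T^{-1}\log\mathrm{PFS}^*(T,m,a)$, as $T\to\infty$, lies in
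$$\Big[\frac{c}{a\rho\log^2(eda)},\ \frac C{a\rho}\Big].$$
The regimes are as follows.

| Evaluations per scenario | Order of $\rho$ |
|---|---|
| $1\le m\le d$ | $d^2/m$ |
| $m=d^\gamma$, fixed $\gamma>1$ | $d/\log(ed)$ |
| $m=\exp(d^\beta)$, $0<\beta<1$ fixed | $d^{1-\beta}$ |
| $m\ge e^d$ | $1$ |

By Theorem 2, a rate $c/a$ with $c$ independent of $d$ requires $m\ge e^{\Omega(d)}$. Conversely, evaluating each scenario on the whole set (3) and applying Hoeffding's inequality in the elimination scheme attains such a rate, with $m=(Cd\sqrt a)^d$. So when only the mean is concave, the dimension-free rate of the data-driven model costs exponentially many black-box evaluations.

### 5.2 Optimizing a single system

Fix one decision set. Let $T^*$ be the least $T$ for which some $(T,m)$-algorithm returns $\hat x$ with $\mathbb P(f(\hat x)\ge v-\varepsilon)\ge1-\delta$ on every instance satisfying Assumption 1.

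**Corollary 1.** If $\varepsilon\le1/(200d^3)$ and $\delta\le10^{-4}$, then
$$c\rho\,\frac{\log(1/\delta)}{\varepsilon^2}\le T^*\le C\rho\,\vartheta(L_\varepsilon)\,\frac{dL_\varepsilon+\log(1/\delta)}{\varepsilon^2}.$$

The proof is in Appendix A.3. With unlimited evaluations, $O((dL_\varepsilon+\log(1/\delta))/\varepsilon^2)$ scenarios suffice, so dimension and confidence enter additively. With polynomially many evaluations per scenario, the confidence term must be multiplied by nearly $d$.

## 6 Conclusion

For bounded outputs, concave means and sufficiently large gap complexity, we have determined up to logarithms how the optimal PFS rate depends on the number of evaluations per scenario. Three questions remain open:

1. Can the logarithmic factors in the upper bound be removed?
2. What is the tradeoff at constant confidence, where the bounds of Corollary 1 differ by a factor of about $d$?
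3. Can the rate be attained in polynomial time when $m$ is polynomial? Algorithm 1 maintains exponentially many weights.

## Appendix A: Proofs of Statements

We use two facts from convex geometry (Ball 1997).

- *John's theorem.* Every compact convex set with nonempty interior in $\mathbb R^d$ has an affine image lying between $\mathbb B$ and $d\mathbb B$.
- *Cap bound.* If $u$ is uniform on the unit sphere and $|x|=1$, then $\mathbb P(\langle u,x\rangle>t)\le e^{-dt^2/2}$ for $0\le t\le1/2$.

Our problem is invariant under invertible affine changes of the decision variable.

### A.1 Proof of results in Section 3

**Proof of Lemma 1.** Let $\Xi$ be a standard Gaussian vector in $\mathbb R^n$ and let $\theta>0$. Define
$$\kappa_u(s)=\mathrm{KL}\big(\mathrm{law}(Y+e_u+\theta\Xi)\,\big\|\,\mathrm{law}(Y+A+\theta\Xi)\big).$$
We first bound the average of $\kappa_u(s)$ for arbitrary $s$.

Write $Y=e_{U_1}+\dots+e_{U_b}+Y'/2$, where $Y'$ is a block independent of the labels $U_1,\dots,U_b$. Let $I$ denote mutual information and $\mathrm{Ent}$ differential entropy. Data processing and independence of the labels give
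$$\sum_uq_u\kappa_u(s)=I(U;Y+e_U+\theta\Xi)\le I(U_1;Y+\theta\Xi)\le\frac1bI(U_1,\dots,U_b;Y+\theta\Xi).$$
The last mutual information equals
$$\mathrm{Ent}(Y+\theta\Xi)-\mathrm{Ent}(Y'/2+\theta\Xi)=n\log2+\mathrm{Ent}(Y+\theta\Xi)-\mathrm{Ent}(Y+2\theta\Xi).$$
These entropies are finite because $Y$ is bounded. Adding independent Gaussian noise cannot decrease entropy, so
$$\sum_uq_u\kappa_u(s)\le n/b\quad\text{for every }s. \tag{5}$$

Next, $\kappa_u$ is continuous in $s$. Indeed, the density $g_u$ of $Y+e_u+\theta\Xi$ is continuous in $s$ as an element of $L^1$. The integrand $g_u\log(g_u/\sum_{u'}q_{u'}g_{u'})$ is a continuous function of the vector $(g_{u'})$. Since $q>0$, its absolute value is at most a constant times $\sum_{u'}g_{u'}$. Hence its integral is continuous under $L^1$ convergence.

By Brouwer's theorem, the map
$$s\mapsto\big(\min\{1,(s_u+2n/b-\kappa_u(s))_+\}\big)_{u\in\mathcal U}$$
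has a fixed point $s^\theta\in[0,1]^{\mathcal U}$. At this point, $s_u^\theta>0$ implies $\kappa_u\le2n/b$, and $s_u^\theta<1$ implies $\kappa_u\ge2n/b$. By (5) and Markov's inequality, $q\{u:s_u^\theta=1\}\ge1/2$.

Let $\theta\to0$ along a sequence on which $s^\theta$ converges and the set $\{u:s^\theta_u=1\}$ is constant. The laws converge weakly, and $\mathrm{KL}$ is jointly lower semicontinuous. The limit has both required properties. ∎

**Proof of Lemma 2.** Averaging over $u\sim q$ turns $S_\tau+2e_u$ into $S_{\tau+1}$. The average over $\tau$ then telescopes. By (1) and homogeneity,
$$\sum_uq_u\tilde h(u)=\frac{\mathbb Eh^\uparrow(W+S_k)-\mathbb Eh^\uparrow(W)}k=\frac{\mathbb Eh^\uparrow(W)}k\in[0,2]. \tag{6}$$

*Part 1.* Fix $\tau$ and put $\phi_\tau(u)=\mathbb Eh^\uparrow(W+S_\tau+2e_u)$. The variable $h^\uparrow(W+S_{\tau+1})$ lies in $[0,4k]$, so its variance is at most $4k^2$.

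Its conditional expectation given the label $U_j$ of any one of the $\tau+1$ atoms in $S_{\tau+1}$ is $\phi_\tau(U_j)$. After centering, these conditional expectations are projections onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $(\tau+1)\mathrm{Var}_q(\phi_\tau)\le4k^2$.

The function $\tilde h$ differs from $k^{-1}\sum_{\tau<k}\phi_\tau$ by a constant. Therefore
$$\mathrm{Var}_q(\tilde h)^{1/2}\le\frac1k\sum_{\tau=0}^{k-1}\frac{2k}{\sqrt{\tau+1}}\le4\sqrt k .$$
With (6), this gives $\sum_uq_u\tilde h(u)^2\le16k+4\le20k$.

*Part 2.* Subadditivity gives $\tilde h(u)\le h^\uparrow(2e_u)=2s_uh(u)$. Since $\mathbb EW=k\sigma(1,\bar x)$, Jensen's inequality and (6) give the second claim. ∎

**Proof of Lemma 3.** Let $\mu$ be the law of a block, $\alpha$ the law of an atom, and $\delta_u$ the point mass at $e_u$. Let $\Phi$ be the density of $\mu*\delta_u$ with respect to $\mu*\alpha$. It exists because $q_u>0$.

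Since $t\log(1/t)\le1$, Lemma 1 gives
$$\int(\log\Phi)_+\,d(\mu*\delta_u)\le2n/b+1=\tfrac12\log\Lambda .$$
Let $\mu_1$ be the restriction of $\mu$ to $\{y:\Phi(y+e_u)\le\Lambda\}$, and let $\mu_0=\mu-\mu_1$. By Markov's inequality, $\mu_0$ has total measure at most $1/2$. Also $\mu_1*\delta_u\le\Lambda\,\mu*\alpha$.

Decompose a sum of $r$ blocks according to the first block that falls in the part $\mu_1$:
$$\mu^{*r}=\mu_0^{*r}+\sum_{l=0}^{r-1}\nu_l,\qquad\nu_l=\mu_0^{*l}*\mu_1*\mu^{*(r-1-l)} .$$
The measure $\nu_l$ has total measure at most $2^{-l}$, and $\nu_l*\delta_u\le\Lambda\,\mu^{*r}*\alpha$.

Now use $r$ of the blocks in $W$ for each of the two copies of $e_u$. With $\tau$ uniform, put
$$\nu_{l,l'}=\nu_l*\delta_u*\nu_{l'}*\delta_u*\mathrm{law}(S_\tau).$$
Then $\nu_{l,l'}\le\Lambda^2Q$, and its total measure is at most $2^{-l-l'}$. Its density with respect to $Q$ therefore has $L^2(Q)$ norm at most $\Lambda2^{-(l+l')/2}$.

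Let $w_u$ be the sum of these densities over $0\le l,l'<r$. Then $w_uQ\le\mathrm{law}(Z+2e_u)$, and
$$\int w_u\,dQ\ge(1-2^{-r})^2\ge1-2^{1-r},\qquad\|w_u\|_{L^2(Q)}\le\frac{\Lambda}{(1-2^{-1/2})^{2}}\le12\Lambda. \qquad∎$$

The pairs $(q,s)$ allowed by Lemma 1 form a relatively closed set with nonempty compact sections. So $s$ can be chosen as a Borel function of $q$, and the densities can be chosen jointly measurable. Algorithm 1 uses such choices.

**Proof of Proposition 1.**

*Step 1: the candidate set.* Assume $\mathbb B\subset\mathcal X\subset d\mathbb B$, and let $\mathcal U$ be a maximal $\varepsilon$-separated subset of $\mathcal X$. Comparing volumes gives $|\mathcal U|\le(3d/\varepsilon)^d$.

For $x\in\mathcal X$, some $u\in\mathcal U$ is within $\varepsilon$ of $(1-\varepsilon)x$. Thus $u=(1-\varepsilon)x+\varepsilon x'$ with $x'\in\mathbb B\subset\mathcal X$. Concavity gives $f(u)\ge f(x)-\varepsilon$, which proves (3).

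*Step 2: the budget.* Since $b\le16n$, we have $r\le CL_\varepsilon$.

If $m<d^2$, then $\Lambda=e^6$ and $\log(em)\le2L_\varepsilon$. Hence
$$V\le C(dL_\varepsilon+d^2L_\varepsilon^2/m)\le C\rho L_\varepsilon^2=C\rho\,\vartheta(L_\varepsilon).$$
If $m\ge d^2$, then $\Lambda^2\le e^4\sqrt{em}$ and $b\le C\min\{\rho,d\}$. Hence
$$V\le C\rho L_\varepsilon(1+dL_\varepsilon/\sqrt m)\le C\rho\,\vartheta(L_\varepsilon).$$
In both cases $N$ is bounded by (4).

*Step 3: one round.* Condition on the past and drop the index $j$. Every point involved has mass at most $4k$, so $G(u)\ge-8k-2$. In particular, $\eta G(u)\ge-1/2$ and the weights stay positive.

By Lemma 3 and the choice of $r$,
$$\mathbb E[G(u)\mid\xi]=\tilde h(u)-2s_uz-\beta_u,\qquad 0\le\beta_u\le4k\cdot2^{1-r}\le\varepsilon/2. \tag{7}$$
When $s_u=0$, this holds with $\beta_u=0$. Given $\xi$, the $m$ contributions are independent, so
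$$\mathrm{Var}(G(u)\mid\xi)\le\frac{2(4k)^2(144\Lambda^2+1)}m\le\frac{4640k^2\Lambda^2}m .$$
Applying part 1 of Lemma 2 to the sample path $h$ gives
$$\sum_uq_u\mathbb EG(u)^2\le\frac{4640k^2\Lambda^2}m+40k+13\le V. \tag{8}$$

The surrogate is linear in $h$, so its expectation over $\xi$ is the surrogate of $\bar h$. Part 2 of Lemma 2 and (7) give
$$\mathbb EG(u)\le2s_u(\bar h(u)-z),\qquad\sum_uq_u\mathbb EG(u)\ge\sigma(\bar h(\bar x)-z)-\varepsilon/2. \tag{9}$$

*Step 4: claim 1.* If $v\ge y+\varepsilon$, then (3) gives $u^*\in\mathcal U$ with $\bar h(u^*)\le z$. By (9), the process
$$1/p_j(u^*)=\prod_{i\le j}(1+\eta G_i(u^*))$$
is a nonnegative supermartingale starting at 1. Rejection implies $1/p_N(u^*)\ge1/\delta$, which has probability at most $\delta$.

*Step 5: claim 2.* Let $P_j=\sum_up_j(u)$ and $\gamma_j=\sigma_j(\bar h(\bar x_j)-z)$. For $t\ge-1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. By (8), (9) and the identity $2\eta V=\varepsilon/4$,
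$$\mathbb E[P_j\mid\text{past}]\le P_{j-1}\exp\{-\eta(\gamma_j-3\varepsilon/4)\}.$$
Since $\gamma_j$ is determined by the past, $P_j\exp\{\eta\sum_{i\le j}(\gamma_i-3\varepsilon/4)\}$ is a nonnegative supermartingale starting at $|\mathcal U|$. With probability at least $1-\delta$, its final value is at most $|\mathcal U|/\delta$.

The choice of $N$ gives $\eta N\varepsilon/4\ge\log(|\mathcal U|/\delta^2)$. So on that event,
$$P_N\le\delta\exp\Big\{-\eta\Big(\sum_j\gamma_j-N\varepsilon\Big)\Big\}.$$
If the algorithm also accepts, then $P_N>\delta$, and hence $\sum_j\gamma_j<N\varepsilon\le\varepsilon\sum_j\sigma_j$. Convexity gives $\bar h(\hat x)<z+\varepsilon$, that is, $f(\hat x)>y-\varepsilon$. ∎

**Proof of Proposition 2.** Maintain an interval $[\underline v,\overline v]$, initially $[0,1]$, and a decision $\hat x$, initially arbitrary. Put $\lambda_j=(3/4)^j$, and let $J'$ be the least integer with $\lambda_{J'}\le\varepsilon$.

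At step $j=0,\dots,J'-1$, the interval has length $\lambda_j$. Run Algorithm 1 at its midpoint $y$, with tolerance $\lambda_j/4$ and failure parameter $\delta2^{j-J'-1}$.

- On acceptance, set $\underline v=y-\lambda_j/4$ and replace $\hat x$ by the returned decision.
- On rejection, set $\overline v=y+\lambda_j/4$.

By Proposition 1 and a union bound, with probability at least $1-\delta$ the inequalities $\underline v\le f(\hat x)\le v\le\overline v$ hold throughout. Return $\hat v=\underline v$ and $\hat x$.

Every tolerance exceeds $\varepsilon/4$, and $\sum_{j<J'}(J'-j+1)\lambda_j^{-2}\le C\varepsilon^{-2}$. Summing the budgets gives (4). ∎

**Proof of Theorem 1.** If $\delta>1/2$, the claimed bound is at least 1 for suitable constants. So assume $\delta\le1/2$, and first ignore the budget limit. With probability at least $1-KJ\delta$, every call to Proposition 2 succeeds. We work on this event.

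System $i^*$ is never removed, because $\hat v_{i^*}+2^{-\ell}\ge v_{i^*}\ge\hat v_j$ for all $j$. A system $i\ne i^*$ is removed no later than the first round with $2^{1-\ell}<\Delta_i$. In that round $4^\ell\le16/\Delta_i^2$. Since $\Delta_i\ge a^{-1/2}$, only $i^*$ remains after round $J$. Also $4^J\le16a$.

A call in round $\ell$ uses at most $C\rho\,\vartheta(L)(dL+\log(1/\delta))4^\ell$ scenarios. Summing over rounds and systems, and taking $C_1$ large, the total is at most
$$C_1a\rho\,\vartheta(L)\big(dL+\log(1/\delta)\big)=T.$$
The budget limit therefore does not interfere, and $\mathrm{PFS}\le KJ\delta$. Finally, $K\le a+1$ gives $\log(KJ)\le CL$.

The fixed-confidence remark follows from the same argument with $a=H$, using $\sum_\ell 1/(2\ell^2)<1$. ∎

### A.2 Proof of results in Section 4

Normalize each decision set so that $\sqrt d\,\mathbb B\subset\mathcal X_i\subset d^{3/2}\mathbb B$. Put $\Delta=\sqrt{(K-1)/a}$. The hypothesis of Theorem 2 gives
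$$\Delta\le1/(32d^3). \tag{10}$$

We describe hard instances by a reference model and alternatives indexed by unit vectors $u\in\mathbb R^d$. Below, $\mathbb E_u$ averages over the uniform distribution on the sphere.

Each scenario has a latent variable $\zeta$. In the reference model, $\zeta$ has law $\gamma_0$ and the conditional mean output is $p_0(x,\zeta)$. Under alternative $u$, the law is $\gamma_u$ and the conditional mean is
$$p_u(x,\zeta)=p_0(x,\zeta)+D_u(x).$$
Let $f_0$ and $f_u$ be the resulting unconditional means.

**Lemma 4.** Suppose the following hold on each decision set.

1. All conditional means lie in $[1/4,3/4]$.
2. The functions $f_0$ and $f_u$ are concave and equicontinuous, with $\max f_0=1/2$ and $\max f_u=1/2+\Delta$.
3. We have $\mathrm{KL}(\gamma_0\|\gamma_u)\le\alpha$ for all $u$, and $\mathbb E_uD_u(x)^2\le\beta$ for all $x$.

Then
$$\mathrm{PFS}^*(T,m,a)\ge\tfrac1{16}\exp\{-24T(\alpha+6m\beta)/K\}.$$

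*Proof.* Fix $\pi\in(0,1)$. Partition each decision set into finitely many Borel cells on which $f_0$ and every $f_u$ vary by at most $\pi/4$. Let $x^\flat$ be a fixed representative of the cell containing $x$.

For a model $(\gamma,p,f)$, an *ordinary* scenario draws $\zeta\sim\gamma$. It then assigns to each cell a conditionally independent Bernoulli output with mean $p(x^\flat,\zeta)$. An *actual* scenario is ordinary with probability $1-\pi$. Otherwise it is the deterministic function
$$x\mapsto f(x^\flat)+\frac{f(x)-f(x^\flat)}\pi\in[0,1].$$
Actual scenarios have mean exactly $f$, so they satisfy Assumption 1.

In instance $(i,u)$, system $i$ follows alternative $u$ and all other systems follow the reference model. System $i$ is then best, and $H=(K-1)/\Delta^2=a$.

Fix a $(T,m)$-algorithm with output $\hat\imath$. Let $\mathbb P_{i,u}$ be the law of its transcript on this instance when all scenarios are ordinary. We include each $\zeta$ in the transcript when its scenario is opened. At most $T$ scenarios are opened, so the actual PFS is at least $(1-\pi)^T\mathbb P_{i,u}(\hat\imath\ne i)$.

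Let $\mathbb P_0$ be the corresponding law when all systems follow the reference model. Let $T_i$ and $E_i$ count the scenarios and evaluations of system $i$. Then
$$\sum_{i=1}^K\Big(\mathbb P_0(\hat\imath=i)+\frac{\mathbb E_0T_i}{4T}+\frac{\mathbb E_0E_i}{4mT}\Big)\le\frac32 .$$
So some $i$ satisfies $\mathbb P_0(\hat\imath\ne i)\ge1/4$, $\mathbb E_0T_i\le6T/K$ and $\mathbb E_0E_i\le6mT/K$.

Apply the chain rule to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,u})$. Opening a scenario of system $i$ contributes at most $\alpha$. The first evaluation in a given cell of such a scenario contributes the divergence between two Bernoulli laws, which is at most
$$\frac{(p_0-p_u)^2}{p_u(1-p_u)}\le6D_u(x^\flat)^2 .$$
All other operations contribute zero. The expectations in the chain rule are taken under $\mathbb P_0$, which does not depend on $u$. Hence
$$\mathbb E_u\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,u})\le6T(\alpha+6m\beta)/K .$$

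Choose $u$ whose divergence is at most this bound. Data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,u})\ge\frac14\log\frac1{\mathbb P_{i,u}(\hat\imath\ne i)}-\log2 .$$
Rearranging proves the claim with an extra factor $(1-\pi)^T$. Let $\pi\to0$. ∎

**Proof of Theorem 2.** Since $\Delta^2/K\le1/a$, it suffices to find a family as in Lemma 4 with
$$\alpha+m\beta\le C\Delta^2/\rho. \tag{11}$$
We give one family for each term of $\rho$.

*Family 1: the constant term.* Let $\zeta\in\{-1,1\}$, $p_0=1/2+\zeta/8$ and $D_u=0$. Let $\gamma_0$ be uniform and let $\gamma_u(1)=1/2+4\Delta$. Then $f_0=1/2$ and $f_u=1/2+\Delta$. The conditions hold with $\alpha\le C\Delta^2$ and $\beta=0$.

*Family 2: the term $d^2/m$.* There is no latent variable, so $\alpha=0$. Put $z=\sqrt d\,u$ and $\varrho=\sqrt{d+2}$, and define
$$p_0(x)=f_0(x)=\frac12-\frac\Delta2|x|^2,\qquad D_u(x)=\frac\Delta2(\varrho-|x-z|)_+^2 .$$
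Expanding around $z$ shows that $f_u=1/2-\Delta g_u$, where
$$g_u(x)=-1+\langle z,x-z\rangle+\chi(|x-z|),\qquad\chi(t)=\begin{cases}\varrho t,&t\le\varrho,\\(t^2+\varrho^2)/2,&t\ge\varrho.\end{cases}$$
The function $\chi$ is convex and increasing, and $\chi(t)\ge|z|t$. So $g_u$ is convex with minimum $-1$, attained at the feasible point $z$. The $g_u$ are uniformly Lipschitz on bounded sets, and $g_u(x)\le|x|^2/2\le d^3/2$. With (10), this verifies conditions 1 and 2.

For $x\ne0$, put $X=\langle z,x/|x|\rangle$; for $x=0$, put $X=0$. Then
$$(\varrho-|x-z|)_+\le\frac{(\varrho^2-|x-z|^2)_+}\varrho=\frac{(2+2|x|X-|x|^2)_+}{\varrho}\le\frac{2+X^2}{\sqrt d}.$$
For uniform $u$ and $x\ne0$,
$$\mathbb E_uX^{2j}=\frac{(2j-1)!!\,d^j}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!!\,.$$
Thus we may take $\beta\le C\Delta^2/d^2$, and $\alpha+m\beta\le C\Delta^2m/d^2$.

*Family 3: the term $d/\log(em)$.* Define
$$R^2=\frac d{2\log(emd^7)},\qquad\lambda=\frac{2e^8}R,$$
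and suppose that $R\ge2e^8$. Then $\lambda\le1$. Also $R\le\sqrt d$, so $Ru$ is feasible. Put
$$\psi_u(x)=e^{-|x-u|^2/2},\qquad h_u(x)=|x|^2/2-\lambda\psi_u(x).$$
The Hessian of $\psi_u$ has operator norm at most 1. Hence $h_u$ is convex, and clearly $h_u\ge-1$.

Let $g_u$ be the supremum of all affine functions that lie below $h_u$ on $\mathbb R^d$ and are at most $-1$ at $Ru$. The constant $-1$ is one such function. So $g_u$ is convex, and
$$-1\le g_u\le h_u\le|x|^2/2,\qquad g_u(Ru)=-1 .$$
These bounds and convexity make the $g_u$ uniformly Lipschitz on bounded sets.

We claim that
$$g_u(x)=h_u(x)\quad\text{whenever }\langle u,x\rangle\le|x|/R. \tag{12}$$
Write $t=|x|$. The tangent plane of $h_u$ at $x$, evaluated at $Ru$, equals
$$R\langle u,x\rangle-\frac{t^2}2-\lambda\psi_u(x)\big[1+R-(R+1)\langle u,x\rangle+t^2\big].$$
Under the condition in (12), we have $(R+1)\langle u,x\rangle\le2t\le1+t^2$. So the bracket is at least $R$, and the tangent value is at most
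$$t-t^2/2-2e^8\psi_u(x).$$
If $t\ge3$, this is at most $-3/2$. If $t\le3$, then $\psi_u(x)\ge e^{-8}$, so it is at most $1/2-2$. In both cases the tangent plane is one of the affine functions defining $g_u$, which proves (12).

Now let $\zeta=(\omega,\theta)$. Under $\gamma_0$, the vector $\omega$ is standard Gaussian in $\mathbb R^d$, and $\theta$ is independent and uniform on $[0,2\pi]$. With $\kappa=16\lambda\Delta\le1/2$, define
$$p_0(x,\zeta)=\frac12-\frac\Delta2|x|^2+\frac18\cos(\langle\omega,x\rangle+\theta),$$
$$\frac{d\gamma_u}{d\gamma_0}=1+\kappa\cos(\langle\omega,u\rangle+\theta),\qquad D_u=\Delta(h_u-g_u).$$
Under $\gamma_0$ each cosine has mean zero, and
$$\mathbb E\big[\cos(\langle\omega,x\rangle+\theta)\cos(\langle\omega,u\rangle+\theta)\big]=\tfrac12\psi_u(x).$$
It follows that $f_0=1/2-\Delta|x|^2/2$ and
$$f_u=f_0+\lambda\Delta\psi_u+D_u=\tfrac12-\Delta g_u .$$
This verifies condition 2. Since $0\le D_u\le\Delta(d^3/2+1)\le2\Delta d^3$, condition 1 follows from (10).

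The inequality $-\log(1+t)\le-t+t^2$ holds for $|t|\le1/2$, so we may take $\alpha=\kappa^2\le C\Delta^2/R^2$. By (12) and the cap bound, we may take
$$\beta=4\Delta^2d^6e^{-d/(2R^2)}\le\frac{2\Delta^2}{md}.$$
Therefore $\alpha+m\beta\le C\Delta^2\log(emd^7)/d$.

*Choice of family.* If $m<d$, then $\rho\le3d^2/m$, and Family 2 gives (11). Now let $m\ge d$, so that $\log(emd^7)\le8\log(em)$.

If the largest term of $\rho$ is $1$ or $d^2/m$, use Family 1 or Family 2, respectively. If it is $d/\log(em)$ and $R\ge2e^8$, use Family 3. In the remaining case,
$$\rho\le\frac{3d}{\log(em)}\le48R^2\le C,$$
and Family 1 gives (11). ∎

### A.3 Proof of results in Section 5

**Proof of Corollary 1.** The upper bound is Proposition 2.

For the lower bound, take $K=2$ and $a=1/(16\varepsilon^2)\ge2048d^6$. Every instance with $H\le a$ has gap at least $4\varepsilon$. Run an optimizer with budget $T^*$ on each system. Evaluate each returned decision on $T_0=\lceil\log(1/\delta)/(2\varepsilon^2)\rceil$ fresh scenarios, and select the system with the larger sample mean.

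By Hoeffding's inequality, this $(2T^*+2T_0,m)$-algorithm has PFS at most $3\delta$. Since $\delta\le10^{-4}$, we have $\log(1/(48\delta))\ge\frac12\log(1/\delta)$. Theorem 2 therefore gives
$$T^*+T_0\ge c\rho\,\varepsilon^{-2}\log(1/\delta).$$
This proves the claim when $\rho$ exceeds a sufficiently large absolute constant.

For smaller $\rho$, let $\ell$ be an affine function mapping $\mathcal X$ onto $[-1,1]$. Put $F(x,\xi)=(1+\xi\ell(x))/2$, where $\xi\in\{-1,1\}$ has mean $4\varepsilon$ or $-4\varepsilon$. An $\varepsilon$-optimal decision has $\ell(\hat x)\ge1/2$ in the first case and $\ell(\hat x)\le-1/2$ in the second.

The optimizer thus distinguishes the two laws of $\xi$ with error probability at most $\delta$. Their divergence is at most $C\varepsilon^2$, so data processing gives $T^*\ge c\,\varepsilon^{-2}\log(1/\delta)$. ∎
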